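# Source Detection via Backtracking Walks: The Asymptotic Test–Contact Trade-off on Uniform Random Trees

Claude

*Autonomous unpublished manuscript*

## 1 Main Body

### 1.1 Problem Formulation

Let $G=(V,E)$ be a tree rooted at an input node $h$, with graph distance $d$. We take $G$ to be a Galton–Watson tree conditioned to have $n$ nodes, and let $n\to\infty$ through the possible sizes. The offspring variable $\xi$ has mean 1, variance $\sigma^2>0$ and a finite exponential moment. The source $s$ is a uniformly random node. When $\xi$ is Poisson, this is a uniformly random labelled tree in which $h$ and $s$ are independent uniform nodes.

The infection follows the susceptible-infected (SI) model and has reached every node. The edges carry i.i.d. positive delays with mean $\mu$ and a finite exponential moment. The infection time $t_v$ is the total delay between $s$ and $v$. Geometric delays give the usual discrete-time model. Each node other than $h$ and $s$ is independently *hidden* with probability $p\in[0,1)$, and the remaining nodes are *observable*. These laws are fixed and known.

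An algorithm, possibly randomized, starts with $n$, $h$ and $t_h$. A *contact query* at $v$ discovers the neighbors of $v$. A *test query* at $v$ returns $t_v$ if $v$ is observable and returns no time otherwise. Only discovered nodes may be queried or returned as the estimate $\hat s$, and node names carry no information. Answers are remembered, so no query is repeated. The numbers of queries $n_{cont}$ and $n_{test}$ must stay within budgets $C$ and $T$.

Shamsaie, Salehkaleybar and Thiran [1], building on [2], proposed Random Walk Search (RWS) to trade one type of query for the other. It sends out non-intersecting walks and tests their endpoints. This raises a question: what is the best possible exchange rate between the two queries? On a regular tree, the shape revealed by a contact query is known in advance. On a random tree, contact queries expose dead ends and can therefore do some of the work of tests.

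We answer the question for budgets satisfying

$$CT/n\to\lambda\in(0,\infty),\qquad (\log n)^5\le T=o(\sqrt n).\tag{A}$$

Under (A), the best probability of finding the exact source satisfies

$$\boxed{\;P(Success)\longrightarrow 1-\exp\left(-\tfrac32(1-p)\lambda\right).\;}$$

The budgets matter only through their product. The limit depends neither on the offspring law nor on the delay law, and hidden nodes cost exactly a factor $1-p$ in the test budget. We also find the optimal distance from $\hat s$ to $s$, up to $o(\sqrt n)$, and the optimal way to divide a total cost $c_{cont}n_{cont}+c_{test}n_{test}$.

### 1.2 Proposed Method

Our algorithm, Backtracking Walk Search (BWS), keeps the idea from [1] of testing the far end of a walk. Its walk backtracks at dead ends and has no prescribed length. It stops when the number of unexplored branches reaches a threshold $z$. The parameters are

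$$z=\left\lceil\sigma\sqrt{\frac{3C}{(1-p)T}}\right\rceil,\qquad w=z^{3/4},\qquad M=\lceil(\log z)^{9/4}\rceil,\qquad r=\lceil zT^{0.48}\rceil .$$

**Algorithm 1** BWS algorithm

```
a ← h
while t_a > 2μr do                                    (an epoch)
    S ← stack holding only a;  X ← ∅
    repeat M times                                    (a round)
        while 0 < |S| < z do                          (the walk)
            pop v from S, add v to X, make a contact query at v
            push the children of v in uniformly random order
        end while
        test the nodes of S from the top down until an observable y is met
        if there is such a y then
            b ← ( d(a,y) − (t_y − t_a)/μ ) / 2
            delete every v at or below y in S with |d(a,v) − b| > w
        end if
    end repeat
    a ← Locate(X)
end while
X ← a and its descendants within distance 3r, found by contact queries
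Locate(X)
```

Whenever a test returns time 0, BWS stops and returns that node. If a budget would be exceeded, or the code ends, it returns the current *anchor* $a$. The following subroutines work inside the subtree rooted at $a$.

- **Probe($c$).** Test $c$, make a contact query at $c$, and test its neighbors. Continue in the same way from every hidden node met. Return the earliest infected observable node met, other than $c$.
- **Locate($X$).** Start with $Y=X$. Call Probe at a centroid $c$ of $Y$, and let $c'$ be the neighbor of $c$ in the direction of the result. If $c'\notin X$, return that result. Otherwise replace $Y$ by the component of $Y\setminus\{c\}$ containing $c'$, and repeat.

The number $b$ estimates where the walk left the transmission path. One answered test thus removes almost all of the stack. The estimate may be wrong, but Locate restores a correct anchor after each epoch.

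Several ingredients come from earlier work. Probe passes through hidden nodes as LS+ does [2], and Locate is the classical centroid search. Infection times are read as noisy distances in [3], and the noiseless formula for $b$ appears in [4]. Alternating cheap exploration with expensive pruning is the bifurcation technique of [5, 6].

### 1.3 Theoretical Results

We write the transmission path as $v_0=h,v_1,\dots,v_l=s$, starting from the input node. "With high probability" (w.h.p.) means with probability tending to 1, and $O_P,o_P$ denote orders in probability.

#### 1.3.1 The tree seen from the input node

We use the size-biased construction [7]. Let $P(\xi^*=k)=kP(\xi=k)$, so that $E\xi^*=1+\sigma^2$. In the model $P_l$, each of $v_0,\dots,v_{l-1}$ has $\xi^*$ children, and the next path node is uniform among them. Every other node has $\xi$ children. These choices are independent, and the size of the tree is not conditioned. Delays and hidden nodes are as before. In the model $P_\infty$, the path never ends.

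Let $W(v)$ be the total delay between $h$ and $v$, and let $v_{\beta(v)}$ be the last path node on the way from $h$ to $v$. Then

$$t_v-t_h=W(v)-2W(v_{\beta(v)}).\tag{1}$$

Under $P_\infty$ we take (1) as the definition of the times. Setting $t_h=W(v_l)$ couples $P_\infty$ with $P_l$ so that all answers agree until $v_l$ is queried.

The *frontier* consists of the discovered nodes that have had no contact query. The *record* of a run consists of its queries, answers and output, together with the list of discovered path nodes.

**Lemma 1.** Let $\sigma l/\sqrt n\to u\in(0,\infty)$. Then $P(d(h,s)=l)\sim\sigma n^{-1/2}ue^{-u^2/2}$. If $C=o(n)$, the laws of the record under $P(\,\cdot\mid d(h,s)=l)$ and under $P_l$ have total variation distance $o(1)$.

*Proof.* Under $P_l$, an ordered tree with a marked node at depth $l$ has probability $\prod_vP(\xi=k_v)$, where $k_v$ is the number of children of $v$. Hence our model given $d(h,s)=l$ is $P_l$ given $|V|=n$.

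Let $g$ be the greatest common divisor of the support of $\xi$. Let $q(j,m)$ be the probability that $j$ independent Galton–Watson trees have $m$ nodes in total. The Otter–Dwass formula and the local limit theorem (see [8]) give, uniformly over $j\equiv m\pmod g$,

$$q(j,m)=\frac jmP(\xi_1+\dots+\xi_m=m-j)=\frac jm\,\frac{g}{\sigma\sqrt{2\pi m}}\left(e^{-j^2/(2\sigma^2m)}+o(1)\right).$$

Run the algorithm under $P_l$, and then make any missing contact queries at $v_0,\dots,v_{l-1}$. This gives $K\le C+l$ contact queries and a frontier of some size $F$. Each contact query changes the frontier size by the number of children minus one. The changes at $v_0,\dots,v_{l-1}$ are i.i.d. with mean $\sigma^2$. The others form a martingale with at most $C$ steps of variance $\sigma^2$. Therefore

$$F=\sigma^2l+O_P(\sqrt{l+C})=(\sigma u+o_P(1))\sqrt n.$$

Given everything revealed, the frontier nodes root independent Galton–Watson trees. So $|V|=n$ has conditional probability $q(F,n-K)$. Since $K+F\equiv1\equiv n\pmod g$,

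$$n\,q(F,n-K)\to\gamma:=gue^{-u^2/2}/\sqrt{2\pi}\quad\text{in probability}.$$

For the algorithm that makes no queries, the left side is $O(F/\sqrt n)$ and so is bounded in $L^2$. Taking expectations gives $nP_l(|V|=n)\to\gamma$. The first claim follows from $P(d(h,s)=l)=P_l(|V|=n)/(n\,q(1,n))$.

For a general algorithm, conditioning on $|V|=n$ multiplies the law of the revealed data by the density $q(F,n-K)/P_l(|V|=n)$. This density has mean 1 and tends to 1 in probability, so it tends to 1 in $L^1$. ∎

The lemma holds along all such sequences, hence uniformly for $u$ in compact subsets of $(0,\infty)$. It gives the classical Rayleigh law

$$P\big(\sigma d(h,s)\le u\sqrt n\big)\to1-e^{-u^2/2}.\tag{2}$$

It also shows that a high-probability statement about the record and $d(h,s)$ need only be proved under $P_l$, for $l$ of order $\sqrt n$.

Under $P_\infty$, exactly one frontier node lies on the path. We call it the *exit*. Given the past and the identity of the exit, the subtrees at the frontier nodes are independent. The subtree at the exit has the shape of a fresh $P_\infty$ tree, and the others are Galton–Watson trees.

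The next lemma is a form of the classical link between size-biased trees and random walks conditioned to stay positive. It holds for every order of exploration. Put $\kappa=E(\xi-1)^3/(2\sigma^2)$.

**Lemma 2.** Under $P_\infty$, suppose that the exit is conditionally uniform on a set $L$ of $Z$ frontier nodes. Make a contact query at a node $v\in L$, chosen from the available information, and replace $v$ by its children. Then the new exit is conditionally uniform on the new set, whose size $Z'$ satisfies

$$E(Z'-\kappa)^2=(Z-\kappa)^2+3\sigma^2.$$

*Proof.* Consider the event that $v$ has $k$ children and the new exit is a specified node. If that node lies in $L\setminus\{v\}$, the probability is $P(\xi=k)/Z$. If it is a child of $v$, the probability is $\frac1Z\cdot kP(\xi=k)\cdot\frac1k$, which is the same. This proves uniformity.

It also shows that $k$ children occur with probability $P(\xi=k)(Z+k-1)/Z$. Thus $E(Z'-Z)=\sigma^2/Z$ and $E(Z'-Z)^2=\sigma^2+2\kappa\sigma^2/Z$. Expanding the square finishes the proof. ∎

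#### 1.3.2 A bound for every algorithm

**Theorem 1.** Suppose that $CT=O(n)$, $T\to\infty$ and $T=o(\sqrt n)$. For every algorithm within these budgets and every $\varepsilon>0$, w.h.p.

$$d(h,s)-d(\hat s,s)\le\frac1\sigma\sqrt{3(1-p)\,n_{cont}\,n_{test}}+\varepsilon\sqrt n .$$

*Proof.* Since $C=o(n)$, we may work under $P_l$. Let $N$ count the path nodes that have had a contact query. Up to the moment $N$ reaches $l$, all discovered nodes are at distance at least $l-N$ from $s$, and the coupling with $P_\infty$ holds. Under $P_\infty$, let the algorithm stop if it receives an answer that is impossible in the finite model. It suffices to show under $P_\infty$ that, uniformly over the moments of the run,

$$\sigma^2N\le\sqrt{3\sigma^2(1-p)\,n_{cont}\,n_{test}}+o_P(\sqrt n),\tag{3}$$

where the counts have their current values.

We follow the run as an observer with extra information. Generate the delays from two independent arrays: one for path edges, indexed by depth, and one for the other edges, indexed by position in the ordered tree. The arrays are independent of the tree and its path. The observer knows both arrays and the algorithm's random choices. In addition, the exit is *announced* to the observer:

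- at the start;
- at each test that returns a time;
- after every $\lceil C/\sqrt T\rceil$ contact queries.

By (1), a returned time adds nothing to its announcement.

Call a frontier node *live* if it is the last announced exit or a descendant of it. Let $Z$ be the number of live nodes. For the observer, the exit is always uniform among the live nodes. Indeed, an announcement resets $Z$ to 1, and Lemma 2 covers contact queries at live nodes. Other contact queries, and tests of hidden nodes, have outcomes independent of the exit.

The announcements divide the run so far into $R\le2T+1$ phases. Let $Z_i$ be the last value of $Z$ in phase $i$. We make three estimates, each uniform in time by Doob's maximal inequality.

First, each test returns a time with probability $1-p$, independently of the past. Hence

$$R\le(1-p)n_{test}+O_P(\sqrt T).\tag{4}$$

Second, condition also on the identity of the exit. A contact query then changes $Z$ by $\sigma^2$ on average if it is made at the exit, and by 0 on average otherwise. The variances are bounded, so

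$$\sum_{i\le R}(Z_i-1)=\sigma^2N+O_P(\sqrt C).\tag{5}$$

Third, return to the observer's information. By Lemma 2, a live contact query raises $(Z-\kappa)^2$ by $3\sigma^2$ on average. The conditional variance of this change is $O(1+(Z-\kappa)^2)$, since $\xi$ and $\xi^*$ have finite fourth moments. Between consecutive contact queries, announcements raise $(Z-\kappa)^2$ by at most $(1-\kappa)^2$. The periodic announcements therefore ensure that $E(Z-\kappa)^2=O(1+C/\sqrt T)$ before each contact query. The centered changes thus form a martingale of variance $O(C+C^2/\sqrt T)$, and

$$\sum_{i\le R}(Z_i-\kappa)^2\le3\sigma^2n_{cont}+O(T)+O_P\big(\sqrt C+CT^{-1/4}\big).\tag{6}$$

By (5) and the Cauchy–Schwarz inequality,

$$\sigma^2N\le\Big(R\sum_{i\le R}(Z_i-\kappa)^2\Big)^{1/2}+O(T)+O_P(\sqrt C).$$

By (4) and (6), the quantity under the square root is at most

$$3\sigma^2(1-p)\,n_{cont}\,n_{test}+O_P\big(T^2+T\sqrt C+CT^{3/4}\big).$$

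The error term is $o_P(n)$, and $T+\sqrt C=o(\sqrt n)$. This proves (3). ∎

The Cauchy–Schwarz step is tight when all the $Z_i$ are equal. This is why BWS tests at a fixed stack size.

#### 1.3.3 One epoch of BWS

Let $D(v)$ be the set of strict descendants $y$ of $v$ such that all nodes strictly between $v$ and $y$ are hidden. It contains the children of $v$. Put $\Delta(X)=\max_{v\in X}|D(v)|$. Under $P_\infty$, the direction of the source means the direction of the infinite path.

**Lemma 3.**

(a) Let the anchor $a$ be an observable path node, and let $X$ be a finite subtree with root $a$. If $s\in X$, Locate($X$) finds $s$. Otherwise it finds $s$ or returns the first observable path node beyond $X$, with no contact query at that node. It uses at most $(1+\log_2|X|)(2+2\Delta(X))$ queries of each type.

(b) Under $P_l$ or $P_\infty$, the expected number of nodes of depth at most $k$ is $O(k^2)$ for $k\ge1$. The probability that one of them has $|D(v)|>j$ is $O(k^2e^{-\theta j})$, for a constant $\theta>0$.

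*Proof.* (a) For $c\ne s$, let $c^+$ be the first observable node after $c$ in the direction of the source. Probe($c$) meets $c^+$. Any other node it meets lies on, or branches off, this route strictly before $c^+$, and so was infected later. Thus Probe returns $c^+$.

Consequently $Y$ always contains the last path node in $X$. Locate ends when this node is the centroid, and $|Y|$ at least halves at every other call. Contact queries are made only in $X$ and at hidden nodes.

If $c\ne a$, let $v\in X$ be the nearest observable strict ancestor of $c$. The nodes met by Probe($c$) lie in $\{c,v\}\cup D(c)\cup D(v)$. If $c=a$, they lie in $\{a\}\cup D(a)$. This gives the query bound.

(b) The expected number of nodes at depth $i$ is at most $1+\sigma^2i$.

For a node $v$ that roots an ordinary Galton–Watson tree, explore $D(v)$ one node at a time. The number of waiting nodes starts at $\xi$ and has independent increments $\xi\mathbf 1_{\text{hidden}}-1$. These have negative mean and an exponential moment, so $|D(v)|$ has an exponential tail.

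For a path node $v$, the set $D(v)$ follows the path for at most a geometric number of steps. Each step adds $\xi^*-1$ side nodes, each with at most one set of the previous kind. Such compound sums also have exponential tails. Both bounds hold conditionally on the generations up to $v$, so a union bound proves the claim. ∎

Consider an epoch under $P_\infty$, started at $v_0$, without budgets or halting at time 0. Let $v_J$ be the new anchor, and let $C_1,T_1$ be the numbers of contact and test queries.

If the walks pop $N$ path nodes, Lemma 3 shows that $v_J$ is the first observable path node with $J\ge N$. Its children have not been discovered. An epoch uses only time differences and the subtree of its anchor. Hence successive epochs give i.i.d. copies of $(J,C_1,T_1)$.

**Theorem 2.** As $z\to\infty$,

$$EJ\ge(1-o(1))\frac{Mz}{\sigma^2},\qquad EC_1\le(1+o(1))\frac{Mz^2}{3\sigma^2},\qquad ET_1\le(1+o(1))\frac{M}{1-p}.$$

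The $L^2$ norms of $J$, $C_1$ and $T_1$ are $O(Mz)$, $O(Mz^2)$ and $O(M)$, respectively.

*Proof.* In a round, let $\tau$ be the number of pops and $\nu$ the number of popped path nodes. Let $Z_i$ now denote the stack size after $i$ pops. Unless stated otherwise, estimates for a round are conditional on the past and on the identity of the exit.

*Step 1: any round.* Assume $0<Z_0<z$, since otherwise $\tau=\nu=0$. A pop changes the stack size by $\eta=\xi^*-1\ge0$ at the exit and by $\eta=\xi-1$ elsewhere. In either case, the squared size increases by at least $\sigma^2$ on average. Also, in either case,

$$E\big[(z+\eta)^2\mathbf 1_{\eta>\sqrt z}\big]\le\delta_z,\qquad\text{where }\delta_z\to0.$$

Separating the pops with $\eta>\sqrt z$ gives, for every $j$,

$$\sigma^2E(\tau\wedge j)\le EZ_{\tau\wedge j}^2\le(z+\sqrt z)^2+\delta_zE(\tau\wedge j).$$

Therefore

$$E\tau=O(z^2),\qquad \sup_jEZ_{\tau\wedge j}^2\le(1+o(1))z^2.\tag{7}$$

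The stack size minus $\sigma^2$ times the number of popped path nodes is a martingale. Optional stopping gives

$$\sigma^2E\nu=EZ_\tau-Z_0=O(z).\tag{8}$$

These bounds also hold from every intermediate state. The square of a count is at most twice the sum, over the counted pops, of the count remaining from that pop onward. Hence $E\tau^2=O(z^4)$ and $E\nu^2=O(z^2)$. The number of tests in the round is dominated by a geometric variable of mean $1/(1-p)$.

*Step 2: a good round.* Call a round *good* if it starts with the exit in the stack and with $Z_0\le z^{4/5}$. The stack then cannot empty, so $Z_\tau\ge z$. By (8), $E\nu\ge(z-z^{4/5})/\sigma^2$.

Let $B$ be the number of stack nodes above the exit. Let $\tau_1$ count the pops until $B=0$ or the walk ends. During this time $B$ has steps $\xi-1$. Wald's identities give $EB_{\tau_1}=B_0$ and

$$\sigma^2E\tau_1\le EB_{\tau_1}^2\le(z+\sqrt z)B_0+\delta_zE\tau_1 .$$

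Thus $E\tau_1=O(z^{9/5})$.

Afterwards, the walk stays in the fresh subtree of the exit. It ends no later than a walk whose initial stack holds only that node. Let $\tau'$ be the duration of the latter walk. Apply Lemma 2 to its stack, without conditioning on later exits. Together with (7), this gives $3\sigma^2E(\tau'\wedge j)\le(1+o(1))z^2$ for all $j$. So a good round has $E\tau\le(1+o(1))z^2/(3\sigma^2)$.

*Step 3: all rounds are good w.h.p.* Put $k=\lceil z^{1.05}\rceil$ and $H=z^{1.1}$. Each of the following events has probability $1-o(1)$.

1. The rounds pop at most $k$ path nodes and make at most $w$ tests. This follows from Step 1 and Markov's inequality.
2. The side trees at $v_0,\dots,v_{k-1}$ have no node deeper than $H$. Their expected number is $\sigma^2k$. By Kolmogorov's estimate [7], each reaches height $j$ with probability $O(1/j)$.
3. Every node of depth at most $H$ has at most $(\log z)^2$ children. This follows from Lemma 3(b).
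4. Every node $v$ of depth at most $H$ has $|W(v)-\mu d(h,v)|\le\mu w/2$. By Bernstein's inequality and Lemma 3(b), the failure probability is $O(H^2)\exp(-\Omega(z^{0.4}))$.

Assume all four. The first round is good, and we show that a good round is followed by a good round.

The stack always has the following property: if $v$ lies below $y$, the parent of $v$ is an ancestor of $y$. Pops, pushes and deletions all preserve it. In particular, stack nodes of equal depth are siblings.

The walk of a good round ends with at least $z>w$ stack nodes, so event 1 ensures that an observable $y$ is met. By events 1 and 2, all stack nodes have depth at most $H$. Equation (1) and event 4 give $|b-\beta(y)|\le3w/4$.

If the exit lies above $y$, it is kept. If it equals $y$ or lies below $y$, its depth is $\beta(y)$ or $\beta(y)+1$, so it is again kept. The nodes above $y$ have all been tested, so there are at most $w$ of them. By event 3, the new stack has at most $w+(2w+1)(\log z)^2\le z^{4/5}$ nodes. The next round is therefore good.

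*Step 4: Locate.* By Step 1, $E|X|=O(z^3)$. All nodes of $X$ have depth at most $|X|$. Markov's inequality and Lemma 3(b) give

$$P(\Delta(X)>j)\le P\big(|X|>e^{\theta j/4}\big)+O\big(e^{-\theta j/2}\big)=O\big(z^3e^{-\theta j/4}\big).$$

Thus $\Delta(X)$ and $\log|X|$ both have $L^4$ norm $O(\log z)$. The cost of Locate has $L^2$ norm $O(\log^2z)=o(M)$. Moreover, $0\le J-N\le\Delta(X)$.

Whether a round is good is determined at its start. Summing Step 2 over good rounds and Step 1 over the others, and using Step 3, proves the bounds on the means. The triangle inequality in $L^2$ proves the remaining bounds. ∎

#### 1.3.4 BWS with budgets $C$ and $T$

Define

$$\Lambda=\frac1\sigma\sqrt{3(1-p)CT}.$$

By Theorem 1, no algorithm advances toward the source by more than $\Lambda+o_P(\sqrt n)$. BWS achieves this advance, or finds the source first.

**Theorem 3.** Under (A), for every $\varepsilon\in(0,1)$, the output of BWS satisfies w.h.p.

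$$d(\hat s,s)\le\max\{0,\;d(h,s)-(1-\varepsilon)\Lambda\}.$$

*Proof.* By Lemma 1 we may work under $P_l$, with $l$ of order $\sqrt n$, coupled to $P_\infty$. Assumption (A) gives

$$z\to\infty,\qquad M=O(T^{0.45}),\qquad Mz=o(r),\qquad r^2=o(C),\qquad r=o(l).$$

Let $m=\lfloor(1-\varepsilon/2)(1-p)T/M\rfloor$, which tends to infinity. By Theorem 2 and Chebyshev's inequality, w.h.p. the first $m$ epochs under $P_\infty$ advance the anchor by at least $(1-\varepsilon)\Lambda$. They also use at most a fraction $1-\varepsilon/4$ of each budget.

We next check that the anchors do not jump past the source. Lorden's inequality [9] states that sums of i.i.d. copies of a positive variable $J$ first exceed any given nonnegative level by at most $EJ^2/EJ$ on average. Here this ratio is $O(Mz)=o(r)$. So w.h.p. some anchor has its index in $(l-r,l)$.

By the law of large numbers, w.h.p. $t_{v_{l-r}}\le2\mu r<t_{v_{l-3r}}$. Ignoring budgets, the main loop therefore ends at an anchor with index in $(l-3r,l)$. Until then $v_l$ is undiscovered, so the two coupled runs agree.

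The final set $X$ contains $s$. It lies among the descendants of $v_{l-3r}$ within distance $6r$ of that node. Lemma 3(b) gives $|X|=O_P(r^2)=o_P(C)$ and $\Delta(X)=O_P(\log n)$. The final call of Locate thus finds $s$ with $O_P(\log^2n)$ further queries. This is negligible compared with either budget.

If the main loop ends within $m$ epochs, BWS therefore finds $s$ within its budgets. Otherwise it completes $m$ epochs and advances by at least $(1-\varepsilon)\Lambda$. By Lemma 3(a), later anchors are only closer to $s$. ∎

**Theorem 4.** Under (A), the success probability of BWS and the supremum of the success probabilities of all algorithms both converge to

$$1-\exp\left(-\tfrac32(1-p)\lambda\right).$$

*Proof.* By Theorem 1, every sequence of algorithms succeeds with probability at most $P(d(h,s)\le\Lambda+\varepsilon\sqrt n)+o(1)$. By Theorem 3, BWS succeeds with probability at least $P(d(h,s)\le(1-\varepsilon)\Lambda)-o(1)$. Since $\sigma\Lambda/\sqrt n\to\sqrt{3(1-p)\lambda}$, the result follows from (2) on letting $\varepsilon\to0$. ∎

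For example, $CT\sim2n/(1-p)$ gives limiting success probability $1-e^{-3}>0.95$. One may take about $n^{1/3}$ tests and order $n^{2/3}$ contact queries, although the transmission path has order $\sqrt n$ nodes.

For comparison, the guarantee for RWS with $f(t)=t$ on $d$-ary trees is [1]

$$(1-p)\big(1-p(1-1/d)\big)^{l-1},$$

which decays exponentially in $l$ when $p>0$ and $d\ge2$. Its bound on the expected number of tests is $(d+1)\,l\log t_l$. The algorithms LS and LS+ of [2] test their way along the whole path, so they need order $\sqrt n$ tests or more here.

The closest trade-off we know is Har-Peled's [6], which improves [5]. For a binary tree of height $H$ with $k$ forks and an exact comparison oracle, it uses $O(Hk/\psi)$ steps and $O(\psi+\log H)$ oracle calls. Our trees, when binary, have $H$ of order $\sqrt n$ and $k$ of order $n$. For $\psi=o(\sqrt n)$, that step bound exceeds the size of the tree. Cator and Don [10] compute the cost of depth-first search in Galton–Watson trees, but without tests.

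Finally, we treat the weighted cost posed in [1].

**Theorem 5.** Suppose that $c_{test}/c_{cont}\to\infty$ and $c_{test}/c_{cont}=o(n/\log^{10}n)$. Fix $\alpha>0$ and require only that

$$c_{cont}n_{cont}+c_{test}n_{test}\le Q:=\alpha\sqrt{c_{cont}\,c_{test}\,n}.$$

The optimal success probability converges to $1-\exp(-\frac38(1-p)\alpha^2)$. BWS attains this limit when half of $Q$ is assigned to each type of query.

*Proof.* The budgets $C=\lfloor Q/(2c_{cont})\rfloor$ and $T=\lfloor Q/(2c_{test})\rfloor$ satisfy (A) with $\lambda=\alpha^2/4$. Theorem 4 gives the limit for BWS.

Conversely, every admissible algorithm respects the budgets $Q/c_{cont}$ and $Q/c_{test}$, so Theorem 1 applies. However it divides its spending during the run, the inequality of arithmetic and geometric means gives $n_{cont}n_{test}\le\alpha^2n/4$. Equation (2) gives the matching upper bound. ∎

### 1.4 Discussion

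Our results are asymptotic, and we report no experiments. The exponent 5 in (A) comes from the cost of restoring anchors and of the final search, and we do not claim that it is necessary. Theorem 1 needs no such logarithmic condition.

The proofs use the restriction to discovered nodes, so they do not cover testing people sampled from the whole population. They also use light-tailed offspring. The corresponding trade-off for power-law trees, which appear in the experiments of [1], is not determined here.
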